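# A short proof of the convergence of the piggyback method for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bogensperger, Chambolle and Pock for the piggyback primal-dual method. This method differentiates a loss of the solution of a bilinear saddle-point problem with respect to the coupling matrix. The assumptions are theirs: finite dimension, two strongly convex functions with locally $C^{2,\alpha}$ conjugates, a $C^{1,1}$ loss, and the standard step sizes. One application of the Cauchy–Schwarz inequality shows that the primal-dual step and all the adjoint steps are contractions for the same explicit norm. Linear convergence then follows from the triangle inequality. The argument covers the whole range of the extrapolation parameter, including the endpoint excluded in the original theorem.

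**Key words.** Saddle-point problems, primal-dual methods, piggyback algorithm, adjoint states, contractions

**AMS subject classifications.** 90C31, 90C47, 90C25, 49M29

## 1. Introduction

In [3], Bogensperger, Chambolle and Pock studied an algorithm, used earlier in [8], for differentiating with respect to $K$ a function of the solution of

$$\min_x\max_y\ \langle Kx,y\rangle+g(x)-f^*(y).$$

The algorithm runs the primal-dual method of [7] together with a linearized iteration for an adjoint state, in the "piggyback" manner of [12]. Their main theorem [3, Thm. 2.2] states that, with suitable steps, both iterations converge linearly and yield the gradient. It assumes that $g,f^*$ are strongly convex, that $g^*,f$ are locally $C^{2,\alpha}$, and that the loss is $C^{1,1}$. A posteriori error bounds for a variant were later obtained in [4].

The proof in [3] has three parts. The convergence of the primal-dual iterates is taken from [7]. The adjoint iteration is treated as an inexact primal-dual method, by an energy estimate in shifted variables that is written out for one value of the extrapolation parameter $\theta$. Finally, the gradient is identified using three lemmas on pointwise second derivatives of convex functions and their conjugates.

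For iterations which are contractions, a simpler route is classical. It is the fibre contraction principle of Hirsch and Pugh [14], familiar in automatic differentiation from [11, 9, 12]. See [5] for a nonsmooth theory and [15] for related tracking estimates. To follow this route here, one needs a norm in which the primal-dual step contracts.

The closest result we know is [10, Thm. 2(i)], which refines [6] and builds on the proximal-point interpretation of [13]. It gives contractivity for $\theta=1$ and step sizes with $\tau\sigma\|K\|^2<1$. The theorem of [3] also allows $\theta<1$, where the usual preconditioner is not symmetric, and $\tau\sigma\|K\|^2=1$, where it is singular for $\theta=1$ (see [10, Remark 1]).

In this paper we treat all these cases by one short computation, Lemma 5.1. It uses a single inequality satisfied by the proximity operators. Their Jacobians satisfy the same inequality, so the lemma replaces the first two parts of the original proof at once. For the third part we linearize the proximal fixed-point equations, as is common in implicit differentiation (e.g. [2]), and the three lemmas become unnecessary.

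Two ingredients of Lemma 5.1 come from earlier work. Weighting the dual inequality to make the preconditioner symmetric is the "testing" device of [16]. Adding a strong convexity term to the metric appears in [16] and in [10, Prop. 2]. We have not found the lemma itself in the literature. Our proofs use only the inverse function theorem, Banach's fixed-point theorem, and the basic properties of subdifferentials and conjugates [1].

Section 2 states the results, numbered as in [3]. Section 3 contains two facts on proximity operators. The gradient formula is proved in Section 4, and the convergence in Section 5.

## 2. Derivatives of saddle-points

Let $K\in\mathbb R^{m\times n}$, and let $g$ and $f$ be proper, convex, lower semicontinuous functions on $\mathbb R^n$ and $\mathbb R^m$. Throughout, $g$ is $\gamma$-strongly convex and $f^*$ is $\delta$-strongly convex, with $\gamma,\delta>0$. The saddle point $z_K=(x_K,y_K)$ is the solution of

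$$-K^*y_K\in\partial g(x_K),\qquad Kx_K\in\partial f^*(y_K).\tag{2.1}$$

It exists and is unique for every $K$. This is classical, and we recover it in Section 5.1. For any $\tau,\sigma>0$, (2.1) is equivalent to

$$x_K=\operatorname{prox}_{\tau g}(\tilde x_K),\qquad y_K=\operatorname{prox}_{\sigma f^*}(\tilde y_K),\tag{2.2}$$

where $\tilde x_K:=x_K-\tau K^*y_K$ and $\tilde y_K:=y_K+\sigma Kx_K$.

We fix a loss $\ell:\mathbb R^n\times\mathbb R^m\to\mathbb R$ with Lipschitz gradient and set $\mathcal L(K)=\ell(z_K)$. We write $z=(x,y)$, $Z=(X,Y)$ and $y\otimes x=yx^T$.

**Piggyback algorithm.** Starting from arbitrary $z^0$ and $Z^0$, compute

$$\begin{aligned}
\tilde x^k&=x^k-\tau K^*y^k, & x^{k+1}&=\operatorname{prox}_{\tau g}(\tilde x^k),\\
\tilde y^k&=y^k+\sigma K\big((1+\theta)x^{k+1}-\theta x^k\big), & y^{k+1}&=\operatorname{prox}_{\sigma f^*}(\tilde y^k),
\end{aligned}\tag{2.3}$$

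and, in parallel,

$$\begin{aligned}
X^{k+1}&=\nabla\operatorname{prox}_{\tau g}(\tilde x^k)\big[X^k-\tau K^*Y^k-\tau\nabla_x\ell(z^k)\big],\\
Y^{k+1}&=\nabla\operatorname{prox}_{\sigma f^*}(\tilde y^k)\big[Y^k+\sigma K\big((1+\theta)X^{k+1}-\theta X^k\big)+\sigma\nabla_y\ell(z^k)\big].
\end{aligned}\tag{2.4}$$

The stationary form of (2.4) is the adjoint system

$$\begin{aligned}
X&=\nabla\operatorname{prox}_{\tau g}(\tilde x_K)\big[X-\tau(K^*Y+\nabla_x\ell(z_K))\big],\\
Y&=\nabla\operatorname{prox}_{\sigma f^*}(\tilde y_K)\big[Y+\sigma(KX+\nabla_y\ell(z_K))\big].
\end{aligned}\tag{2.5}$$

**Theorem 2.1.** *Let $\tau,\sigma>0$. Suppose that $\operatorname{prox}_{\tau g}$ and $\operatorname{prox}_{\sigma f^*}$ are differentiable at $\tilde x_K$ and $\tilde y_K$ respectively, with symmetric Jacobians. If $(X_K,Y_K)$ solves (2.5), then $\mathcal L$ is Fréchet differentiable at $K$, and*

$$\nabla\mathcal L(K)=y_K\otimes X_K+Y_K\otimes x_K.\tag{2.6}$$

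For the convergence results, the parameters are those of [7, Alg. 3]:

$$\mu>0,\quad \mu\|K\|\le2\sqrt{\gamma\delta},\quad \tau=\frac{\mu}{2\gamma},\quad\sigma=\frac{\mu}{2\delta},\quad\frac1{1+\mu}\le\theta\le1.\tag{2.7}$$

In particular $\tau\sigma\|K\|^2\le1$. We set

$$\nu=1+\frac\mu2=1+\tau\gamma=1+\sigma\delta,\qquad a=\frac12\Big(1+\frac1\theta\Big),\qquad q=\frac2{a+\nu}.$$

Then $1\le a\le\nu$ and $q<1$. The main theorem is the following.

**Theorem 2.2.** *Suppose in addition that $g^*$ and $f$ are locally $C^{2,\alpha}$ for some $\alpha\in(0,1]$, and that (2.7) holds. Then (2.5) has a unique solution $Z_K=(X_K,Y_K)$, and $\nabla\mathcal L(K)$ is given by (2.6). For every starting point there is a constant $C$ such that the piggyback iterates satisfy*

$$\|z^k-z_K\|\le Cq^k,\qquad\|Z^k-Z_K\|\le C(k+1)\,q^{\alpha k}\qquad(k\ge0).$$

*In particular, both sequences converge linearly.*

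One may also compute an approximate saddle point $z=(x,y)$ first, and then run (2.4) with $z^k\equiv z$. In this variant $\tilde x^k=x-\tau K^*y$, and $\tilde y^k$ is either computed from $z$ by (2.3) or taken equal to $y+\sigma Kx$.

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, let $r>0$ and $\|z-z_K\|\le r$. Then the iterates of this variant satisfy*

$$\|y\otimes X^k+Y^k\otimes x-\nabla\mathcal L(K)\|\le C\big(\|z-z_K\|^\alpha+q^k\big),$$

*where $C$ depends on the data, $r$ and $Z^0$, but not on $z$ or $k$.*

**Remark 1.** These statements contain those of [3]. The value $\theta=1/(1+\mu)$ is excluded in [3, Thm. 2.2]. The bound in [3, Thm. 2.3] has $\omega^{k/2}$ in place of $q^k$, with $\omega=(1+\theta)/(2+\mu)$. Since $(a+\nu)^2\ge4a\nu$ and $\theta a^2=(1+\theta)^2/(4\theta)\ge1$, we have $q^2\le1/(a\nu)\le\theta a/\nu=\omega$.

## 3. Two properties of the prox operator

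A map $P:\mathbb R^d\to\mathbb R^d$ is called *$\nu$-cocoercive* if

$$\nu\|P(s)-P(s')\|^2\le\langle P(s)-P(s'),s-s'\rangle\qquad\text{for all }s,s'.\tag{3.1}$$

Such a map is Lipschitz. In this section $t>0$, and $\varphi$ is a proper, lower semicontinuous, $\kappa$-strongly convex function on $\mathbb R^d$ with $\kappa>0$. We will take $(\varphi,t)=(g,\tau)$ and $(\varphi,t)=(f^*,\sigma)$.

**Lemma 3.1.** *The map $P=\operatorname{prox}_{t\varphi}$ is $(1+t\kappa)$-cocoercive. If $P$ is differentiable at $s_0$, then so is every affine map $s\mapsto\nabla P(s_0)(s+c)$.*

*Proof.* We have $s-P(s)\in t\,\partial\varphi(P(s))$. The strong monotonicity of $\partial\varphi$ therefore gives (3.1) with constant $1+t\kappa$. Apply this to the points $s_0+\varepsilon h$ and $s_0$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. We obtain $(1+t\kappa)\|\nabla P(s_0)h\|^2\le\langle\nabla P(s_0)h,h\rangle$ for all $h$, which is the cocoercivity of the affine maps. ∎

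The next fact is essentially [3, Lemma 4.1]. We derive it from the inverse function theorem.

**Lemma 3.2.** *If $\varphi^*$ is locally $C^{2,\alpha}$, then $P=\operatorname{prox}_{t\varphi}$ is $C^1$, and $\nabla P$ is symmetric and $\alpha$-Hölder on bounded sets.*

*Proof.* Let $\Phi(p)=tp+\nabla\varphi^*(p)$. For any $s$, the point $p=(s-P(s))/t$ belongs to $\partial\varphi(P(s))$. Hence $P(s)=\nabla\varphi^*(p)$, that is, $\Phi(p)=s$. Thus $\Phi$ is onto. Being strongly monotone, it has a Lipschitz inverse, and $P=I-t\Phi^{-1}$. Since $\nabla\Phi=tI+D^2\varphi^*\succeq tI$, the inverse function theorem shows that $P$ is $C^1$, with

$$\nabla P(s)=I-t\big(tI+D^2\varphi^*(\Phi^{-1}(s))\big)^{-1}.$$

This matrix is symmetric. It is $\alpha$-Hölder in $s$ on bounded sets, because $\Phi^{-1}$ is Lipschitz and inversion is Lipschitz on symmetric matrices $H\succeq tI$ (write $H^{-1}-G^{-1}=H^{-1}(G-H)G^{-1}$). ∎

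## 4. Proof of Theorem 2.1

We drop the subscript $K$ and evaluate $\nabla\ell$ at $(x,y)=z_K$. Let $(x+\xi,y+\eta)$ be the saddle point for $K+L$. As in [3, §5], we first apply strong monotonicity to (2.1):

$$\gamma\|\xi\|^2\le-\langle(K+L)^*\eta+L^*y,\xi\rangle,\qquad\delta\|\eta\|^2\le\langle(K+L)\xi+Lx,\eta\rangle.$$

The sum of the right-hand sides is $\langle Lx,\eta\rangle-\langle L\xi,y\rangle$. Hence $\xi$ and $\eta$ are $O(\|L\|)$.

Let $A$ and $B$ be the two Jacobians in (2.5). Subtract the equations (2.2) for $K$ from those for $K+L$. Since $L^*\eta$ and $L\xi$ are $O(\|L\|^2)$, we get

$$\xi=A\big[\xi-\tau(K^*\eta+L^*y)\big]+o(\|L\|),\qquad\eta=B\big[\eta+\sigma(K\xi+Lx)\big]+o(\|L\|).$$

The first of these has the form $\xi=Ah+o(\|L\|)$, and the first equation of (2.5) has the form $X=AH$. As $A$ is symmetric, $\langle\xi,H\rangle=\langle h,X\rangle+o(\|L\|)$. We cancel $\langle\xi,X\rangle$, divide by $-\tau$, and argue in the same way with $B$. This gives

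$$\begin{aligned}
\langle\xi,K^*Y+\nabla_x\ell\rangle&=\langle K^*\eta+L^*y,X\rangle+o(\|L\|),\\
\langle\eta,KX+\nabla_y\ell\rangle&=\langle K\xi+Lx,Y\rangle+o(\|L\|).
\end{aligned}$$

When these are added, the terms containing $K$ cancel. Therefore

$$\mathcal L(K+L)-\mathcal L(K)=\langle\nabla_x\ell,\xi\rangle+\langle\nabla_y\ell,\eta\rangle+o(\|L\|)=\langle y,LX\rangle+\langle Y,Lx\rangle+o(\|L\|),$$

which is (2.6). ∎

## 5. Error analysis and convergence

From now on we assume (2.7).

### 5.1. One norm for all the steps

Given maps $P$ on $\mathbb R^n$ and $R$ on $\mathbb R^m$, define $T_{P,R}(x,y)=(x^+,y^+)$ by

$$x^+=P(x-\tau K^*y),\qquad y^+=R\big(y+\sigma K((1+\theta)x^+-\theta x)\big).$$

Both (2.3) and (2.4) are steps of this form. For $w=(u,v)$, consider the quadratic forms

$$N(w)=\frac{\|u\|^2}\tau+\frac{\|v\|^2}{\theta\sigma},\qquad Q(w)=N(w)-2\langle Ku,v\rangle,\qquad E(w)=\nu N(w)-2a\langle Ku,v\rangle.$$

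**Lemma 5.1.** *The function $\|w\|_E=\sqrt{E(w)}$ is a norm. If $P$ and $R$ are $\nu$-cocoercive, then $T_{P,R}$ is $q$-Lipschitz for this norm.*

*Proof.* Since $\tau\sigma\|K\|^2\le1$, we have $2|\langle Ku,v\rangle|\le\sqrt\theta\,N(w)$. Thus $0\le(1-\sqrt\theta)N\le Q\le2N$, and

$$E=aQ+(\nu-a)N\ \ge\ \frac{a+\nu}2\,Q=\frac Qq.\tag{5.1}$$

The form $E$ is positive definite: if $\theta<1$ then $Q$ is positive definite, and if $\theta=1$ then $\nu-a>0$.

Let $w=(u,v)$ be the difference of two points, and $w^+=(u^+,v^+)$ the difference of their images under $T_{P,R}$. By (3.1),

$$\nu\|u^+\|^2\le\langle u-\tau K^*v,u^+\rangle,\qquad\nu\|v^+\|^2\le\big\langle v+\sigma K((1+\theta)u^+-\theta u),v^+\big\rangle.$$

Divide the first inequality by $\tau$ and the second by $\theta\sigma$, and add. Moving $(1+1/\theta)\langle Ku^+,v^+\rangle=2a\langle Ku^+,v^+\rangle$ to the left, we find

$$E(w^+)\le\frac{\langle u,u^+\rangle}\tau+\frac{\langle v,v^+\rangle}{\theta\sigma}-\langle Ku^+,v\rangle-\langle Ku,v^+\rangle.$$

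The right-hand side is the symmetric bilinear form associated with $Q$, evaluated at $(w,w^+)$. Since $Q\ge0$, the Cauchy–Schwarz inequality and (5.1) give

$$\|w^+\|_E^2\le\sqrt{Q(w)\,Q(w^+)}\le q\,\|w\|_E\,\|w^+\|_E.\qquad∎$$

By Lemma 3.1 we may take $P=\operatorname{prox}_{\tau g}$ and $R=\operatorname{prox}_{\sigma f^*}$. The fixed points of the resulting contraction are the solutions of (2.2). Hence $z_K$ exists and is unique (for any $K$, since (2.7) can always be met), and the iterates (2.3) satisfy

$$\|z^k-z_K\|_E\le q^k\|z^0-z_K\|_E.\tag{5.2}$$

### 5.2. The adjoint step

Assume now that $g^*$ and $f$ are locally $C^{2,\alpha}$, so that Lemma 3.2 applies to both proximity operators. Let $\tilde x(z)$ and $\tilde y(z)$ be the points $\tilde x^k,\tilde y^k$ produced by (2.3) from $z^k=z$. We only use that they are Lipschitz in $z$ and equal $\tilde x_K,\tilde y_K$ at $z=z_K$. The alternative choice $\tilde y(z)=y+\sigma Kx$ in Theorem 2.3 has the same two properties.

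Iteration (2.4) reads $Z^{k+1}=S_{z^k}(Z^k)$, where $S_z=T_{P_z,R_z}$ and

$$P_z(s)=\nabla\operatorname{prox}_{\tau g}(\tilde x(z))\,[s-\tau\nabla_x\ell(z)],\qquad R_z(s)=\nabla\operatorname{prox}_{\sigma f^*}(\tilde y(z))\,[s+\sigma\nabla_y\ell(z)].$$

By Lemmas 3.1 and 5.1, every $S_z$ is $q$-Lipschitz for $\|\cdot\|_E$. In particular $S_{z_K}$ has a unique fixed point $Z_K$, which means that (2.5) has a unique solution. By Lemma 3.2, Theorem 2.1 applies and gives (2.6).

The map $z\mapsto S_z(Z_K)$ is built by sums and products from $\nabla\ell(z)$ and the two Jacobians. By Lemma 3.2 it is $\alpha$-Hölder on bounded sets. Let $(z^k)$ be any sequence in a fixed bounded set, and put $e_k=\|Z^k-Z_K\|_E$. The triangle inequality gives

$$\begin{aligned}
e_{k+1}&\le\|S_{z^k}(Z^k)-S_{z^k}(Z_K)\|_E+\|S_{z^k}(Z_K)-S_{z_K}(Z_K)\|_E\\
&\le q\,e_k+C\|z^k-z_K\|^\alpha.
\end{aligned}$$

By induction,

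$$e_k\le q^ke_0+C\sum_{j=0}^{k-1}q^{k-1-j}\|z^j-z_K\|^\alpha.\tag{5.3}$$

### 5.3. Proof of Theorem 2.2

The claims on (2.5) and (2.6) were proved in Section 5.2, and the bound on $z^k$ is (5.2). In particular $(z^k)$ is bounded and $\|z^j-z_K\|^\alpha\le Cq^{\alpha j}$. Since $q\le q^\alpha$, each of the $k$ terms of the sum in (5.3) is at most $Cq^{\alpha(k-1)}$. Hence $e_k\le C(k+1)q^{\alpha k}$. The norm $\|\cdot\|_E$ is equivalent to the Euclidean norm, which concludes the proof. ∎

### 5.4. Proof of Theorem 2.3

With $z^j\equiv z$, (5.3) gives $e_k\le q^ke_0+C\|z-z_K\|^\alpha/(1-q)$. By (2.6), the error in the gradient is

$$y\otimes(X^k-X_K)+(Y^k-Y_K)\otimes x+(y-y_K)\otimes X_K+Y_K\otimes(x-x_K).$$

Its norm is at most $C(e_k+\|z-z_K\|)$, and $\|z-z_K\|\le r^{1-\alpha}\|z-z_K\|^\alpha$. ∎

**Remark 2.** Estimate (5.3) does not depend on how $(z^k)$ is generated. Under the assumptions of Theorem 2.2, the adjoint iterates therefore converge linearly whenever $z^k\to z_K$ linearly. This recovers [3, Remark 2].
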